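# The Gibbs Overshoot of $L_p$-Optimal FIR Filters Increases With $p$

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper proves the conjecture that the Gibbs overshoot of best $L_p$ trigonometric approximation increases with $p$. For any piecewise $C^1$ desired response and any positive continuous weight on the whole frequency axis, the optimal filters are shown to approach a universal profile at each jump as the order grows. Every ripple of this profile is a continuous, strictly increasing function of $p\in[1,\infty)$, and its transition becomes strictly narrower as $p$ increases. The $L_1$ criterion also gives a smaller limiting overshoot than any $C^1$ convex loss that is strictly convex near zero. For unweighted half-band filters the comparison holds at every order. If such a filter has a fixed transition band, its peak error instead decreases strictly with $p$, and the worst case $p=1$ is given by an exact formula.**

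***Index Terms*—Conformal mapping, digital filtering, Gibbs phenomenon, $L_p$ norm, obstacle problem.**

## I. Introduction

A finite impulse response (FIR) filter that approximates a discontinuous response rings near the discontinuity. The amount of ringing depends on the error criterion. Least-squares filters overshoot by about 9% of the jump, however large their order. Filters for other $L_p$ norms can be computed iteratively [3], but no formula for them is known in general.

Grossmann and Eldar [1] advocated the $L_1$ criterion. They observed numerically that it gives less overshoot and flatter bands than least squares, at the cost of a wider transition. In support they cited a conjecture, which they attribute to [2]: the Gibbs phenomenon is weakest for $p=1$, and the overshoot grows with $p$.

Earlier work treats particular exponents or other approximating families. Vaaler [4] found the best $L_1$ bandlimited approximation of the sign function. Moskona, Petrushev and Saff [2] determined the $L_1$ Gibbs constant for a class of functions with one jump. Eremenko and Yuditskii [7] described the minimax approximation of the sign function outside a transition band. The dependence on $p$ has been studied for piecewise linear approximants [5], [6]. For trigonometric polynomials, we know of no earlier proof of the conjectured inequality for any pair of finite exponents other than $1$ and $2$.

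We prove the conjecture for all $1\le p<\infty$, for every ripple, and for general piecewise smooth responses and weights. The proof shows that the ripple heights form the free boundary of an obstacle problem on a domain that does not depend on $p$. Two criteria can then be compared by Jensen's inequality.

Several ingredients have precedents. Encoding critical values as slits of a comb domain goes back to MacLane and Vinberg [8], and the curved boundary used below appears in [7]. Ortega-Cerdà, Radchenko and Seip [9] recently used the Cauchy transform of the $p$th power of an extremal function, and a first-order differential equation for it, to prove a monotonicity conjecture for point evaluation in Paley–Wiener spaces. Proposition 1 uses a related differential expression, of which only the sign is available here. That a convex change of cost enlarges a contact set is a familiar idea in optimal stopping.

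Section II formulates the problems. Section III develops the framework, and Section IV compares half-band filters of a fixed order. The conjecture is proved in Section V, and Section VI gives examples.

## II. Problem Formulation and Motivation

### A. Notations and Definitions

*Definition 1 (Loss):* A loss is a convex function $\psi\in C^1[0,\infty)$ with $\psi(0)=0$ and $\psi(r)>0$ for $r>0$, which is either linear or strictly convex on some interval $[0,\epsilon]$.

*Definition 2 (Stiffer Loss):* Let $1\le p<\infty$. We write $\psi\succ p$ if the loss has the form $\psi(r)=\chi(r^p)$, where $\chi$ is convex on $[0,\infty)$ and strictly convex near $0$.

The $L_p$ criterion is the loss $r^p$. We have $r^q\succ p$ for $q>p$. Every nonlinear loss, such as Huber's, satisfies $\psi\succ1$.

Complex variables are written $z=x+iy$ and $\zeta=\theta+is$. We use the extended minimum principle [11]: on the domains below, a bounded superharmonic function is nonnegative if its lower limits are nonnegative at all finite boundary points outside a discrete set.

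### B. The Design Problems

Given a real $2\pi$-periodic desired response $D$ and a weight $W$, an optimal filter of degree $M$ minimizes

$$\int_\Omega W(\omega)\,\psi(|A(\omega)-D(\omega)|)\,d\omega \tag{1}$$

over real trigonometric polynomials $A$ of degree at most $M$. If the data are even, convexity shows that the best cosine polynomial is such a minimizer. Type-I linear-phase filters are therefore included.

In the *general problem*, $\Omega$ is the whole circle and $W$ is positive and continuous. The response $D$ is piecewise $C^1$, with finitely many jumps

$$D(\omega_j\pm0)=d_j\pm J_j,\qquad J_j\neq0 .$$

The *half-band problem* is the low-pass problem with cutoff $\pi/2$, $W=1$ and $M=2n-1$. After the substitutions $x=\pi/2-\omega$ and $f=2A-1$, we minimize $\int_\Omega\psi(|e|)\,dx$ over one period, where

$$e(x)=f(x)-\operatorname{sign}(\sin x),\qquad \Omega=\{x:\operatorname{dist}(x,\pi\mathbb Z)\ge\tau\}.$$

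Here $0\le\tau<\pi/2$ is half the width of the transition band.

### C. Motivation

The zeros and extrema of the error move with the criterion, which makes a comparison on the frequency axis difficult. We therefore take the logarithm of the error as the independent variable. In that variable the $k$th ripple is a slit on a fixed line, and only the height of its tip depends on the criterion.

## III. The Mathematical Framework of Half-Band Filters

### A. Characterization of the Optimal Filter

Fix $n$, $\tau$ and a loss $\psi$. Let $S=\{0<x<\pi,\ y>0\}$. For an optimal $f$, put $h=\psi'(|e|)\operatorname{sign}e$ on $\Omega$ and $h=0$ elsewhere.

*Lemma 1 (Shape of the Optimum):* The optimal filter is unique, and $f(x)=P(\sin x)$ with $P$ odd of degree $2n-1$. Moreover:

1. $h=\sum b_m\sin mx$, where $m$ runs over the odd integers $m\ge2n+1$.
2. In $[0,\pi]$, the function $1-f$ has exactly $2n$ zeros $\tau<z_1<\dots<z_{2n}<\pi-\tau$, all simple. It has none in $S$.
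3. All zeros of $f'$ are real and simple. Those in $[0,\pi]$ are points $c_k\in(z_k,z_{k+1})$, $1\le k\le2n-1$.
4. $f(iy)=i\varphi(y)$, where $\varphi'>0$ and $\varphi(y)\to\infty$ as $y\to\infty$.

*Proof:* Minimize first over the space $\mathcal V$ of functions $P(\sin x)$ with $P$ odd and $\deg P\le2n-1$. The error has finitely many zeros per period, so differentiation shows that $h$ is orthogonal to $\mathcal V$. By symmetry, $h$ contains only odd sine harmonics. This gives 1), and by convexity $f$ is optimal among all trigonometric polynomials of degree $M$.

If $1-f$ changed sign at fewer than $n$ points $z_k\in(\tau,\pi/2)$, then $\sin x\prod_k(\sin^2x-\sin^2z_k)\in\mathcal V$ would not be orthogonal to $h$. On the other hand, $1-P$ has at most $n+1$ terms. By Descartes' rule it therefore has exactly $n$ positive zeros, all simple, and its degree is $2n-1$.

Rolle's theorem gives $n-1$ zeros of the even polynomial $P'$ between these points. Together with their negatives, they are all the zeros of $P'$. This proves 3). It also shows that $P'(it)>0$ for real $t$, which proves 4).

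As $t$ runs through $\mathbb R$, the argument of $1-P(it)$ decreases by $\pi$. Hence $1-P$ has exactly $n$ zeros in the right half-plane, and these are the zeros already found in $(0,1)$. The sine maps $S$ into the right half-plane with $(0,1]$ removed, so 2) follows.

Finally, two optimal errors cannot have strictly opposite signs on an interval of $\Omega$, since their average would then be better. Any other optimum thus agrees with $f$ at $4n>2M$ points of a period, and equals $f$. ∎

We define the *edge error* and the *ripples* by

$$\delta=1-f(\tau)\in(0,1],\qquad a_k=|1-f(c_k)|=a_{2n-k}.$$

Thus $f(c_k)=1+(-1)^{k-1}a_k$, and $\delta=1$ exactly when $\tau=0$. The transition is described by the inverse $\xi:[0,1]\to[0,z_1]$ of $f$.

Let $\beta(s)=0$ for $s\le0$ and $\beta(s)=\arccos e^{-s}$ for $s>0$. Set

$$B=\{\beta(s)<\theta<2n\pi-\beta(s)\},\qquad C=B\setminus\bigcup_{k=1}^{2n-1}\{k\pi+is:\ s\le\log a_k\}.$$

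The domain $B$ depends only on $n$.

*Lemma 2 (Comb Representation):* The function $\Theta=i\log(1-f)$, with $\Theta(0)=0$, maps $S$ conformally onto $C$.

*Proof:* We have $s=\log|1-f|$ and $\theta=-\arg(1-f)$. On the side $x=0$ we have $1-f=1-i\varphi$, so this side is mapped one-to-one onto the curve $\theta=\beta(s)$, $s>0$. The interval $(0,z_1)$ is mapped onto the half-line $\theta=0$, $s<0$.

Passing above each $z_k$ increases $\theta$ by $\pi$. Hence $(z_k,z_{k+1})$ traverses the $k$th slit up to its tip and back. The rest of the boundary follows by symmetry.

Also, $s\to-\infty$ at each $z_k$, and $s\to\infty$ uniformly as $y\to\infty$. Apply the argument principle to $S$, truncated at a large height and indented at the $z_k$. Each point of $C$ is taken once, and no point outside $\overline B$ is taken.

Since $\Theta$ is open, it omits $\partial B$. It also omits the slits. Otherwise some points of $C$ would be taken both near an interior point and near the real axis. ∎

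### B. The Error Potential

Let $u=\psi(|e|)$ on $\Omega$ and $u=\psi(\delta)$ elsewhere, with $u=\psi(1)$ at the jumps if $\tau=0$. This function is Lipschitz, even and $\pi$-periodic, and $u'=f'h$ almost everywhere. Let $U$ be its Poisson integral in the upper half-plane, and put

$$V=U\circ\Theta^{-1}.$$

Then $V$ is bounded, positive and harmonic in $C$, and symmetric about $\theta=n\pi$. The two real preimages of a point of a slit have the same value of $u$. Therefore $V$ extends continuously to $\overline B$, with

$$V=\psi(e^s)\ \text{ on the slits},\qquad V=\psi(\min(e^s,\delta))\ \text{ on }\partial B\cap\{s\le0\}. \tag{2}$$

Define

$$H(z)=\sum b_me^{imz},\qquad R=(f-1)H .$$

*Lemma 3 (First Derivatives):* The function $\operatorname{Im}R$ is the Poisson integral of $(f-1)h$. At corresponding points $z$ and $\zeta=\Theta(z)$,

$$U_y+iU_x=f'H,\qquad V_s=\operatorname{Im}R,\qquad V_\theta=-\operatorname{Re}R. \tag{3}$$

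*Proof:* Let $T$ be a real trigonometric polynomial of degree at most $M$. By Lemma 1, $TH$ is a Hardy $H^2$ function of $e^{iz}$ that vanishes at $i\infty$. Its imaginary part is therefore the Poisson integral of its boundary value $Th$.

Taking $T=f-1$ proves the first assertion. Taking $T=f'$ shows that the analytic functions $U_y+iU_x$ and $f'H$ have the same imaginary part. Both vanish at $i\infty$, so they are equal. Division by $\Theta'=if'/(f-1)$ gives $V_s+iV_\theta=-iR$. ∎

In particular, $V$ is Lipschitz in $s$, even at the tips of the slits. The next lemma explains why this matters.

*Lemma 4 (Behavior at a Tip):* Let $Z\ge0$ be superharmonic in a domain that contains a disc centered at $\zeta_0$, slit along its downward radius. If $Z(\zeta_0+i\sigma)=O(\sigma)$ as $\sigma\downarrow0$, then $Z\equiv0$.

*Proof:* Otherwise $Z>0$. The substitution $\zeta=\zeta_0+iw^2$ turns the slit disc into a half-disc in $\operatorname{Re}w>0$. Hopf's lemma gives $Z\ge cw$ for small $w>0$, with $c>0$. Thus $Z(\zeta_0+i\sigma)\ge c\sqrt\sigma$, a contradiction. ∎

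Applied to $Z=\max u-V$, the lemma shows that no $\psi(a_k)$ equals $\max u$. Hence $\delta$ is the peak error on $\Omega$, and

$$a_k<\delta\le1,\qquad V\le\psi(\delta),\qquad |f|\le2\ \text{ on }\mathbb R,\qquad |V_s|\le3\psi'(1). \tag{4}$$

The last bound does not depend on $n$.

### C. The Obstacle Property

We first locate the sign of $H$. Insert $b_m=\frac4\pi\int_0^{\pi/2}h\sin mx\,dx$ in its definition and sum over all odd $m\geq 1$. This gives

$$H(z)=\frac{2\cos z}{\pi}\int_0^{\pi/2}\frac{h(t)\sin t}{\sin^2t-\sin^2z}\,dt .$$

Let $Q(z)=\prod_{k=1}^n(\sin^2z_k-\sin^2z)$, so that $hQ\le0$ on $(0,\pi/2)$. As a function of $t$, the quotient $(Q(t)-Q(z))\sin t/(\sin^2t-\sin^2z)$ lies in the complex span of $\mathcal V$. It is therefore orthogonal to $h$, and

$$H(z)=-\frac{\cos z}{Q(z)}\,N(z),\qquad N(z)=\frac2\pi\int_0^{\pi/2}\frac{|h(t)Q(t)|\sin t}{\sin^2t-\sin^2z}\,dt. \tag{5}$$

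In particular, $H(iy)<0$ for $y>0$.

*Proposition 1 (Obstacle Property):* Let $\psi(r)=r^p$, $1\le p<\infty$. Then $V$ is subharmonic in all of $B$, and

$$V(k\pi+is)\le e^{ps},\qquad s\in\mathbb R,\quad1\le k\le2n-1. \tag{6}$$

*Proof:* The function $pU-\operatorname{Im}R$ is the Poisson integral of $pu-(f-1)h$. This bounded function vanishes on $(\tau,\pi-\tau)$ and equals $p\delta^p$ on the transition intervals. On $x=0$ we have $\operatorname{Im}R=\varphi(y)H(iy)<0$, and the same holds on $x=\pi$ by symmetry. By the minimum principle, $pU-\operatorname{Im}R\ge0$ in $S$.

By (3), the function $Y=pV-V_s$ is thus bounded, nonnegative and harmonic in $C$. It tends to zero at every point of the slits. Extended by zero, it is continuous and has the local sub-mean property, so it is subharmonic in $B$.

Integrating $(e^{-ps}V)_s=-e^{-ps}Y$ upward gives

$$V(\zeta)=\int_0^\infty e^{-p\sigma}\,Y(\zeta+i\sigma)\,d\sigma,\qquad \frac\pi2<\theta<2n\pi-\frac\pi2 .$$

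This holds first off the slits, and then on them by continuity. In this strip, which contains all the slits, $V$ is a positive superposition of subharmonic functions. Off the slits it is harmonic, so it is subharmonic in $B$.

Finally, $e^{-ps}V$ equals $1$ on each slit and is nonincreasing above it. This proves (6). ∎

*Proposition 2 (Order of the Ripples):* For $\psi(r)=r^p$ we have $a_1>a_2>\dots>a_n$.

*Proof:* See Appendix I. ∎

## IV. Comparison of Criteria at a Fixed Order

*Theorem 1 (Ripple–Transition Tradeoff):* Let $1\le p<\infty$ and $\psi\succ p$. Let $f$ be an $L_p$-optimal half-band filter, and let $f^*$ be a $\psi$-optimal half-band filter with the same $n$. Their transition parameters $\tau$ and $\tau^*$ may differ. Suppose that $\delta^*\ge\delta$, as is the case when $\tau^*=0$. Then

$$a_k^*>a_k\qquad(1\le k\le n),$$

and $\xi(w)-\xi^*(w)$ increases strictly from zero on $0\le w\le1$.

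*Proof:* Stars denote objects that belong to $f^*$. Write $\psi(r)=\chi(r^p)$ and consider

$$Z=V^*-\chi(V).$$

Since $\chi$ is convex and increasing, Proposition 1 and Jensen's inequality show that $\chi(V)$ is subharmonic in $B$. Thus $Z$ is bounded and superharmonic in $C^*$.

We claim that $Z\ge0$. On the slits of $C^*$, (2) and (6) give $V^*=\chi(e^{ps})\ge\chi(V)$. On $\partial B\cap\{s\le0\}$, the inequality follows from (2) and $\delta^*\ge\delta$.

To handle the curved boundary, return to the $z$-plane. Near each vertical side of $S$, the map $\Phi=\Theta^{-1}\circ\Theta^*$ is analytic and sends that side to itself. It therefore commutes with reflection in that side. Both $U$ and $U^*$ are even about these sides, and near them $Z\circ\Theta^*=U^*-\chi(U\circ\Phi)$.

It follows that the even $2\pi$-periodic extension of $Z\circ\Theta^*$ is bounded and superharmonic in the upper half-plane. Its boundary values are nonnegative outside a discrete set, which proves the claim.

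Suppose now that $a_k^*\le a_k$. The tip of the $k$th slit of $C^*$ then lies on the $k$th slit of $C$, so $Z$ vanishes there. By (4), and because $\chi$ is Lipschitz on $[0,1]$, $Z$ is Lipschitz in $s$. Lemma 4 gives $Z\equiv0$.

Hence both $V$ and $\chi(V)$ are harmonic in the domain $C\cap C^*$. There $V$ is nonconstant and takes arbitrarily small positive values. Near a point where $V$ is small and $\nabla V\ne0$, use $V$ and its harmonic conjugate as coordinates. This shows that $\chi$ is affine on an interval where it is strictly convex, a contradiction. Thus $a_k^*>a_k$ for every $k$.

We now have $C^*\subsetneq C$. Hence $\Phi$ maps $S$ onto a proper subset of $S$, and $f^*=f\circ\Phi$. Both $\log|f|$ and $\log|f^*|$ equal $My+O(1)$ for large $y$, so $\operatorname{Im}\Phi-y$ is bounded.

The even periodic extension of $\operatorname{Im}\Phi-y$ is harmonic and has nonnegative boundary values. It is not identically zero, since $\Phi$ is not the identity, and so it is positive. It vanishes on $(0,z_1^*)$, where Hopf's lemma gives $\Phi'>1$. The last assertion follows from $\xi=\Phi\circ\xi^*$. ∎

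For a fixed transition band, the peak errors are ordered in the opposite way.

*Corollary 1 (Peak Error):* If $\psi\succ p$ and two half-band filters as above have $\tau^*=\tau>0$, then $\delta^*<\delta$. In particular, the peak error on $\Omega$ decreases strictly with $p$, and no loss gives a larger one than $L_1$.

*Proof:* If $\delta^*\ge\delta$, Theorem 1 would give $\tau^*=\xi^*(1-\delta^*)\le\xi^*(1-\delta)<\xi(1-\delta)=\tau$. ∎

## V. The Gibbs Constant

We turn to the general problem. Let $\mathcal E$ be the class of entire functions of exponential type at most $1$ that are real and bounded on $\mathbb R$. Put

$$\mu(\psi)=\inf_{F\in\mathcal E}\int_{\mathbb R}\psi(|F(x)-\operatorname{sign}x|)\,dx. \tag{7}$$

*Theorem 2 (Universal Profile):* For every loss, (7) has a unique minimizer $F_\psi$. Let $A_M$ be any optimal filters for the general problem, and put $\psi_j(r)=\psi(|J_j|r)$. Then

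$$A_M(\omega_j+z/M)\longrightarrow d_j+J_jF_{\psi_j}(z) \tag{8}$$

locally uniformly in $\mathbb C$, and

$$\lim_{L\to\infty}\ \limsup_{M\to\infty}\ \sup\{|A_M(\omega)-D(\omega)|:\ \operatorname{dist}(\omega,\{\omega_j\})\ge L/M\}=0. \tag{9}$$

*Proof:* See Appendix II. ∎

For $\psi(r)=r^p$ we write $p$ in place of $\psi$. In this case $F_{\psi_j}=F_p$ for every jump size.

Define the *Gibbs constant* by $\Gamma(\psi)=\sup_{x>0}(F_\psi(x)-1)$. For any fixed small $\epsilon>0$, (8) and (9) show that the overshoot at $\omega_j$, measured in units of half the jump, satisfies

$$\sup_{0<\omega-\omega_j<\epsilon}\frac{A_M(\omega)-D(\omega)}{J_j}\longrightarrow\Gamma(\psi_j). \tag{10}$$

For $0\le w\le1$, let $X_\psi(w)$ be the smallest $x\ge0$ with $F_\psi(x)=w$.

*Theorem 3 (Monotonicity of the Gibbs Phenomenon):* For every loss, $F_\psi$ is odd and its positive critical points form an infinite sequence $\gamma_1<\gamma_2<\cdots$, with

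$$F_\psi(\gamma_k)=1+(-1)^{k-1}g_k(\psi),\qquad 0<g_k(\psi)\le1 .$$

Moreover:

1. If $1\le p<\infty$ and $\psi\succ p$, then $g_k(\psi)>g_k(p)$ for every $k$, and $\Gamma(\psi)>\Gamma(p)$. Also, $X_\psi(w)<X_p(w)$ for $0<w\le1$.
2. $\Gamma(p)=g_1(p)$. Each $g_k(p)$ is continuous and strictly increasing on $[1,\infty)$, and tends to $1$ as $p\to\infty$.

*Proof:* We use half-band filters $f_n$ with $\tau=0$. By Theorem 2, $f_n(z/M)\to F_\psi(z)$. Hence $F_\psi$ is odd, and it is bounded by $2$ on $\mathbb R$.

*A uniform lower bound.* We first show that, for the $L_p$ criterion and $n\ge k$,

$$a_k^{\,p-2/\pi}\ge\kappa_k\,p^{-4}, \tag{11}$$

where $\kappa_k>0$ depends only on $k$.

The half-strip $\{0<\theta<\pi,\ s<0\}$ lies in $C$. On its boundary segment $\{\theta=0,\ -1/p<s<0\}$ we have $V\ge e^{-1}$. Seen from $\pi/2-i$, this segment has harmonic measure at least $cp^{-2}$, with $c>0$ absolute. A Harnack chain from $\pi/2-i$ through $\pi/2+i$ to $k\pi+i$ then gives $V(k\pi+i)\ge\kappa_k'p^{-2}$.

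Put $s_k=\log a_k<0$. The distance $d(s)$ from $k\pi+is$ to $\partial C$ is at least $\min(\pi/2,s-s_k)$. If $s\le-\pi$, it is at least $\min(\pi,s-s_k)$. Integrate Harnack's inequality $|\nabla\log V|\le2/d$ from $s=1$ down to $s=s_k+1/p$. The result is

$$V(k\pi+is_k+i/p)\ge\kappa_k''\,p^{-4}a_k^{2/\pi}.$$

By (6), the left side is at most $e\,a_k^p$. This proves (11).

*Convergence of the ripples.* The function $F_\psi'$ has infinitely many zeros. Otherwise Hadamard's theorem would make it a polynomial times a real exponential. Being bounded on $\mathbb R$, it would be constant, which is impossible for a bounded nonconstant $F_\psi$.

By Lemma 1 and Hurwitz's theorem, these zeros, counted with multiplicity, are the points $\pm\gamma_k$, where $\gamma_k=\lim_nMc_k$. Consequently $a_k\to g_k(\psi)$. Theorem 1 and (11) give $g_k(\psi)\ge g_k(1)>0$. The critical values therefore alternate strictly about $1$, so the $\gamma_k$ are positive and distinct.

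Proposition 2 now gives $\Gamma(p)=g_1(p)$, and (11) gives $g_k(p)\to1$ as $p\to\infty$.

*Strict inequality.* Let $\psi\succ p$. Theorem 1 gives $g_k(\psi)\ge g_k(p)$. Suppose that both equal $g$. Let $\zeta_0=k\pi+i\log g$, and let $G$ be the strip $|\theta-k\pi|<\pi/2$, slit downward from $\zeta_0$.

Every compact subset of $G$ lies in both combs for large $n$. Along a subsequence, the bounded potentials $V_n$ and $V_n^*$ therefore converge in $G$ to harmonic functions $V$ and $V^*$. By the proof of Theorem 1, $Z=V^*-\chi(V)$ is nonnegative. It is also superharmonic.

The function $V_n^*-\chi(V_n)$ vanishes at the point $k\pi+i\log a_k$, which lies on both slits and tends to $\zeta_0$. By (4), it is Lipschitz in $s$ uniformly in $n$. Hence $Z(\zeta_0+i\sigma)=O(\sigma)$, and Lemma 4 gives $Z\equiv0$.

On any compact piece of the slit below $\zeta_0$, we have $V_n=e^{ps}$ for all large $n$. Odd reflection of the differences $V_n-V_m$ shows that the convergence is uniform up to this piece from either side. Thus $V$ has boundary values $e^{ps}$ on the slit. It is therefore nonconstant and takes arbitrarily small positive values. As in Theorem 1, $\chi(V)$ cannot then be harmonic.

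This contradiction proves $g_k(\psi)>g_k(p)$. It follows that $\Gamma(\psi)\ge g_1(\psi)>\Gamma(p)$.

By Theorem 1, $X_p-X_\psi=\lim M(\xi-\xi^*)$ is nondecreasing on $[0,1]$ and vanishes at $0$. If it vanished at some $w>0$, the entire functions $F_p$ and $F_\psi$ would agree on an interval, and hence everywhere. This has just been excluded, so 1) is proved.

*Continuity.* Let $p_i\to p$. The functions $F_{p_i}$ form a normal family. Step 2 of Appendix II provides nearly optimal competitors in (7) with rapidly decreasing error, so $\limsup\mu(p_i)\le\mu(p)$. By Fatou's lemma and uniqueness, every limit of $F_{p_i}$ equals $F_p$. Hurwitz's theorem then gives $g_k(p_i)\to g_k(p)$. Strict monotonicity is the case $\psi(r)=r^q$ of 1). ∎

*Corollary 2 (Optimality of $L_1$):* Fix $D$ and $W$ in the general problem, and let $\psi\succ p$. For all sufficiently large $M$, every $L_p$-optimal filter has a strictly smaller overshoot at each jump than every $\psi$-optimal filter. In particular, $L_1$ has a smaller limiting overshoot than any nonlinear loss.

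*Proof:* If $\psi\succ p$, then $\psi_j\succ p$. Apply (10) and Theorem 3. ∎

## VI. Design Examples

*Example 1—Ideal Low-Pass Filter:* Take any cutoff in $(0,\pi)$, any positive continuous weight, and no transition band. The two known constants are $\Gamma(1)\approx0.066$ [2] and $\Gamma(2)=\frac2\pi\operatorname{Si}(\pi)-1\approx0.179$.

By Theorem 3, the limiting overshoot rises continuously and strictly from about 3.3% of the jump at $p=1$, through 8.9% at $p=2$, toward 50%. Each value in this range is produced by exactly one $p$. The price of a small overshoot is a slower transition: $X_1(1)=\pi$, whereas $X_2(1)\approx1.93$.

*Example 2—Order of a Half-Band Filter:* A formula relating the order of an $L_1$ filter to its transition width and peak error was asked for in [1]. For half-band filters with $\tau>0$, it is

$$\delta=\frac{2(2n+1)\tan\tau}{\pi}\int_0^\infty\frac{d\sigma}{\sinh\big((2n+1)\operatorname{arsinh}(\tan\tau\cosh\sigma)\big)}. \tag{12}$$

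To prove this, put $v=\cos x$, $\rho=\cos\tau$ and $f=q(v)\sin x$. The problem becomes the best $L_1[-\rho,\rho]$ approximation of

$$\frac1{\sqrt{1-v^2}}=\frac2\pi\int_1^\infty\frac{t\,dt}{\sqrt{t^2-1}\,(t^2-v^2)}$$

by an even polynomial $q$ of degree at most $2n-2$.

Let $T(v)$ be the Chebyshev polynomial of the second kind of degree $2n$, evaluated at $v/\rho$. Its sign is orthogonal on $[-\rho,\rho]$ to all polynomials of lower degree [12]. If $q$ interpolates at the zeros of $T$, the error is

$$\frac{2T(v)}\pi\int_1^\infty\frac{t\,dt}{\sqrt{t^2-1}\,(t^2-v^2)\,T(t)} .$$

This has the sign of $T$, so $q$ is optimal. Set $v=\rho$, multiply by $\sin\tau$, and substitute $\sqrt{t^2-1}=\sin\tau\sinh\sigma$. This yields (12).

By Corollary 1, the right side of (12) bounds the peak error of the optimal half-band filter for every loss. In terms of the amplitude $A$, the peak deviation is $\delta/2$.

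## VII. Discussion

The tradeoff observed numerically in [1] holds across the whole $L_p$ scale. Without a transition band, raising $p$ enlarges every ripple of the limiting response and narrows its transition. Among all the losses of Definition 1, $L_1$ has the least ringing and the widest transition. For half-band filters with a fixed transition band, the same mechanism makes $L_1$ the criterion with the largest edge error.

The fixed-order results and the transition-band results use the half-band symmetry. For other responses we have proved the comparison only for sufficiently large orders and without transition bands. The nonconvex range $0<p<1$ is not treated.

## Appendix I: Proof of Proposition 2

*Step 1.* We show that no point of $C$ has both $V_\theta=0$ and $V_s\le0$. By (3), this means that $R$ omits the ray $-i[0,\infty)$. By symmetry it suffices to consider $0<x\le\pi/2$.

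By (5), $R=KN$, where $K=(1-f)\cos z/Q$. On the closed half-strip $0\le x\le\pi/2$, $y\ge0$, the function $K$ is analytic and vanishes only at $\pi/2$. It has a finite nonzero limit at $i\infty$. Its argument is $0$ on the base, $-\arctan\varphi(y)$ on the left side, and $-\pi/2$ on the right side. Hence $-\pi/2\le\arg K\le0$.

For $0<x<\pi/2$ we have $\operatorname{Im}\sin^2z>0$, so $0<\arg N<\pi$. Therefore $R\neq0$ and $-\pi/2<\arg R<\pi$. On $x=\pi/2$ we have $N<0$, so $\arg R=\pi/2$.

*Step 2.* For $s\ge0$, let $b(s)$ be the value of $V$ on $\partial B$ at height $s$. It decreases strictly, because $U_y(iy)=\varphi'(y)H(iy)<0$. Also, $V\to b(\infty)$ uniformly as $s\to\infty$. We claim that

$$V(\theta+is)\le b(s),\qquad s\ge0. \tag{13}$$

Suppose that $V$ takes a value $\lambda>b(s_0)$ at height $s_0\ge0$. The set $\{s\ge s_0,\ V\ge\lambda\}$ is then compact, and it avoids $\partial B$ and the slits. At a highest point of this set, $V_\theta=0$ and $V_s\le0$. This contradicts Step 1.

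*Step 3.* Let $1\le k<n$. On the domain $C\cap\{\theta<(k+\frac12)\pi\}$, put

$$Z(\theta+is)=V(\theta+is)-V((2k+1)\pi-\theta+is).$$

By Proposition 1, $Z$ is bounded and superharmonic. It vanishes on $\theta=(k+\frac12)\pi$. It is nonnegative on the slits and on $\theta=0$ by (2), (4) and (6), and on the curved boundary by (13). Hence $Z\ge0$.

If $a_k\le a_{k+1}$, then $Z$ vanishes at the tip of the $k$th slit, and Lemma 4 gives $Z\equiv0$. But $Z(0)=\delta^p-V((2k+1)\pi)>0$ by the strong maximum principle. Thus $a_k>a_{k+1}$. ∎

## Appendix II: Proof of Theorem 2

The argument follows the scaling method of Bernstein-type limit theorems; see [10] for a recent version.

*Step 1: At most one minimizer.* For linear $\psi$ this is Vaaler's theorem [4]: exactly one entire function of exponential type at most $1$ minimizes $\int|F-\operatorname{sign}|$.

Otherwise $\psi$ is strictly convex near zero. A minimizer has a bounded derivative by Bernstein's inequality, so its error tends to zero at infinity. Two minimizers therefore agree for large $x$, since their average would otherwise be better. Being entire, they coincide.

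*Step 2: Rapidly decreasing competitors.* Choose a Schwartz function $\eta$ with spectrum in $[-1,1]$ and $0\le\eta\le\eta(0)=1$. Put $F_0=(\operatorname{sign}*\,\eta)/\int\eta$. Then $F_0-\operatorname{sign}$ decreases rapidly, so $\mu(\psi)<\infty$.

Given $F\in\mathcal E$ of finite cost, let $G=F_0+\eta(\epsilon x)(F-F_0)$. By convexity,

$$\psi(|G-\operatorname{sign}|)\le(1-\eta(\epsilon x))\,\psi(|F_0-\operatorname{sign}|)+\psi(|F-\operatorname{sign}|).$$

The integral of the first term on the right tends to zero with $\epsilon$. Replacing $G(x)$ by $G(x/(1+\epsilon))$ restores type $1$ and multiplies the cost by $1+\epsilon$. Thus $\mu(\psi)$ is approached by functions $G\in\mathcal E$ for which $G-\operatorname{sign}$ decreases rapidly and $G'$ is a Schwartz function.

*Step 3: Upper bound.* Choose such a function $G_j$ for each $\psi_j$, and put $E_j=G_j-\operatorname{sign}$. Let $\Lambda$ be the periodic sawtooth that equals $1-\omega/\pi$ on $(0,2\pi)$. In

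$$T_{j,M}(\omega)=\Lambda(\omega)+\sum_{l\in\mathbb Z}E_j(M(\omega+2\pi l))$$

the jumps cancel. Poisson summation applied to the derivative shows that $T_{j,M}$ is a trigonometric polynomial of degree at most $M$.

The function $D_0=D-\sum_jJ_j\Lambda(\cdot-\omega_j)$ is absolutely continuous. Its de la Vallée Poussin means $S_M$, of degree at most $M$, are uniformly bounded. By Jackson's theorem they satisfy $\|S_M-D_0\|_1=o(1/M)$ [12].

Consider the filter $S_M+\sum_jJ_jT_{j,M}(\cdot-\omega_j)$. Its error is uniformly bounded. Up to $o(1/M)$ in $L_1$, this error equals $J_jE_j(M(\omega-\omega_j))$ on fixed disjoint neighborhoods of the jumps, and zero elsewhere. Since $\psi$ is Lipschitz on bounded sets and $W$ is continuous, the minimum $I_M$ of (1) satisfies

$$\limsup_{M\to\infty}MI_M\le\sum_jW(\omega_j)\,\mu(\psi_j). \tag{14}$$

*Step 4: Convergence.* Let $m=\max|A_M|$. By Bernstein's inequality, $|A_M|\ge m/2$ on an interval of length $1/M$. Since $\psi(r)\to\infty$, (14) shows that $m$ is bounded independently of $M$. The functions $A_M(\omega_j+z/M)$ are bounded by $me^{|y|}$, so they form a normal family.

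Take a subsequence along which they converge at every jump, and write the limits as $d_j+J_jF_j$ with $F_j\in\mathcal E$. For each $L$, the contribution of the windows $|\omega-\omega_j|<L/M$ to $MI_M$ tends to

$$\sum_jW(\omega_j)\int_{-L}^{L}\psi_j(|F_j-\operatorname{sign}|)\,dx .$$

Letting $L\to\infty$ and comparing with (14) shows that each $F_j$ minimizes (7) for $\psi_j$. The case $D=\operatorname{sign}\sin\omega$ gives the existence of $F_\psi$. Step 1 then gives (8) for the whole sequence.

The same comparison shows that the contribution to $MI_M$ from outside the windows has an upper limit that tends to zero as $L\to\infty$. Between jumps, $A_M-D$ has Lipschitz constant $O(M)$. An error of size $b>0$ at distance at least $(L+1)/M$ from the jumps would therefore add to this contribution a positive amount independent of $L$ and $M$. This proves (9). ∎
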